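# Mixing Time and Stationary Social Welfare of Logit Dynamics in Random and Randomly Perturbed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logit dynamics for $n$-player graphical games with bounded random payoffs and at most $n$ strategies per player. Fix any inverse noise $\beta$ and any interaction graph of minimum degree at least $C\log n$, where $C$ depends on $\beta$. We prove that all but an $e^{-n}$ fraction, by volume, of the games with payoffs in $[0,1]$ have mixing time $O(n\log^3 n)$.

The bound persists when the random payoffs are added to a base game, provided that each neighbor has influence $O(1/\text{degree})$ in the base game and the logit response, averaged over the random payoffs, is a contraction. For symmetric two-strategy coordination games this condition is sharp: beyond the threshold the mixing time is exponential in the minimum degree.

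For purely random games in the same regime we also compute the stationary expected social welfare. It exceeds the welfare of random play by an explicit multiple of $\sum_i 1/d_i$, up to a small relative error, where the $d_i$ are the degrees.

## 1 Introduction

In the *logit dynamics* [6], a randomly chosen player revises her strategy, favoring better responses to an extent governed by a parameter $\beta$. Auletta, Ferraioli, Pasquale and Persiano [3] proposed its stationary distribution as a solution concept. They asked for a concept that tolerates noisy players, is unique in every game, and is reached quickly from every initial state. The first two requirements always hold. Their examples show that the third can fail, and they left open the study of large classes of $n$-player games.

We ask whether the third requirement holds in a *typical* game, and how good the resulting equilibrium is. The usual tools do not answer this. A typical game has no potential, so the chain is not reversible and its stationary distribution is unknown. Moreover, a single neighbor typically changes a player's response by a constant in total variation. The total influence on a player is then of the order of her degree, whereas the standard path coupling argument needs it to be less than one.

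**Related Works and Our Results.**

*Mixing time of logit dynamics.* General bounds for potential games, dominant-strategy games and graphical coordination games appear in [4]. Kleer [14] proves rapid mixing of a variant of the dynamics in extension parallel congestion games. The stationary distribution in games close to a potential game is studied in [8].

*Random games.* Random graphical games were studied by Daskalakis, Dimakis and Mossel [10], who count their pure Nash equilibria. Later work on random games asks whether best responses can reach such equilibria [1, 13]. We know of no earlier polynomial bound on the mixing time in random graphical games at every fixed $\beta$.

*Non-reversible noisy systems.* The bounds of Evans and Schulman [12] require noise that is strong compared with the number of inputs. Marcovici and Taati [16] allow any positive noise, but assume a stationary product measure. Noisy random quantum circuits have been shown to forget their input [17], using new random gates in each layer. Bordenave, Caputo and Salez [7] treat random chains with independent transitions at every state. In our setting a random table, possibly of polynomial size, is reused at all times and across exponentially many states. Treating such a table as if it were redrawn at every step is the *annealed approximation* of Derrida and Pomeau [11]. Our main theorem shows that contraction of the annealed dynamics suffices for the true one to mix.

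*Our work.* In all our results $\beta$ is fixed, there are $m\le n$ strategies per player, and the minimum degree $d$ is at least $C\log n$. The constant $C$ depends on the fixed parameters. The graph is otherwise arbitrary.

- We add i.i.d. shocks in $[0,1]$ to the payoffs of a base game that has small influences and is contracting on average (Definition 1). With probability at least $1-e^{-n}$, the mixing time is $O(n\log^3n)$ for uniform shocks. For arbitrary shocks it is at most $n^{1+\delta}$, for any fixed $\delta>0$ (Theorem 4). The zero base game gives the result on almost all games.
- For i.i.d. payoffs of mean $\mu$, the stationary expected social welfare is, with high probability, $n\mu+(\frac{m}{m-1}\gamma\pm\eta)\sum_i1/d_i$. Here $\gamma$ is the mean gain of one logit choice and $\eta>0$ is any fixed number (Theorem 8).
- For perturbed symmetric coordination games we find an explicit parameter $\alpha$. Theorem 4 applies if $\alpha<1$, and the mixing time is $e^{\Omega(d)}$ with high probability if $\alpha>1$ (Theorem 9).

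The main proof has two ingredients. First, we condition on part of the players' noise. This confines each player, at well-separated times, to disjoint parts of her payoff table. Second, we show that the part used in a time interval tells little more about the final profile than the random choices made in that interval. We can therefore average over that part at a controlled cost, and after averaging a coupling succeeds.

**Organization of the paper.** Section 2 collects standard tools and Section 3 describes the model. Section 4 proves the main theorem. Sections 5 and 6 treat random games and coordination games. Section 7 lists open problems.

## 2 Markov chains summary and notation

For an ergodic chain with transition matrix $P$ and stationary distribution $\pi$, let
$$\operatorname{err}(t)=\max_{\mathbf x}\|P^t(\mathbf x,\cdot)-\pi\|_{\rm TV},\qquad t_{\rm mix}=\min\{t:\operatorname{err}(t)\le1/4\}.$$
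The distance $\|P^t(\mathbf x,\cdot)-P^t(\mathbf x',\cdot)\|_{\rm TV}$ is nonincreasing in $t$, and its maximum over $\mathbf x,\mathbf x'$ lies between $\operatorname{err}(t)$ and $2\operatorname{err}(t)$ [15].

Logarithms are natural and $I$ denotes mutual information. Besides the chain rule, we use the following facts (see [9] for the first three).

- **(I1)** If $A$ is independent of $Z'$ given $Z$, then $I(A;Y\mid Z)\le I(A;Y\mid Z,Z')$.
- **(I2)** $\frac12\|p-q\|_1^2\le {\rm KL}(p\|q)\le\chi^2(p\|q)$.
- **(I3)** (Fano's inequality.) If $Y,Y'\in[m]^n$ differ with probability $p$ and $m\le n$, then $H(Y\mid Y')\le3n^2\sqrt p$.
- **(I4)** (Logarithmic Sobolev inequality [5, Chapter 5].) Under the uniform measure on $[0,1]^N$, every smooth $h>0$ satisfies $\mathbf E[h\log h]-\mathbf Eh\,\log\mathbf Eh\le\frac14\mathbf E[\|\nabla h\|^2/h]$.

## 3 The model and the problem

Let $G$ be an undirected graph on $n\ge2$ players, with neighborhoods $N(i)$, degrees $d_i$ and minimum degree $d$. Every player has strategy set $[m]$, where $2\le m\le n$.

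A *row* of player $i$ is a pair $r=(i,a)$ with $a\in[m]^{N(i)}$. Her *current row* at profile $\mathbf x$ is $(i,\mathbf x_{N(i)})$. Each row has a deterministic *base payoff* $b_r\in[0,1]^m$ and a *shock* $U_r\in[0,1]^m$. All entries of the table $U$ are independent with a common law $\nu$, and they are drawn once, before play begins. The utilities and the social welfare are
$$u_i(\mathbf x)=b_r(x_i)+U_r(x_i)\quad\text{for } r=(i,\mathbf x_{N(i)}),\qquad W=\sum_iu_i .$$

For $v\in\mathbb R^m$, let $\sigma(v)$ be the distribution on $[m]$ proportional to $e^{\beta v(z)}$. Differentiation gives $\|\sigma(v)-\sigma(v')\|_{\rm TV}\le\beta\|v-v'\|_\infty$. In one step of the logit dynamics, a uniformly chosen player draws her strategy from $\sigma(b_r+U_r)$, where $r$ is her current row. We write $P$ for the transition matrix and $\pi$ for the stationary distribution. Both depend on $U$.

The *averaged response* is $\bar\sigma_r=\mathbf E\,\sigma(b_r+U_r)$.

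**Definition 1.** The base game is *$(\lambda,\kappa)$-contracting*, for the given $\beta$ and $\nu$, if any two rows $r,r'$ of a player $i$ that differ at one neighbor satisfy
$$\|b_r-b_{r'}\|_\infty\le\frac{\lambda}{d_i},\qquad\|\bar\sigma_r-\bar\sigma_{r'}\|_{\rm TV}\le\frac{1-\kappa}{d_i}.$$

The first condition holds, for example, if each player receives the average of pairwise payoffs in $[0,\lambda]$. Given the first condition, the second holds in each of these cases.

- If $b=0$, it holds with $\kappa=1$ for every $\beta$ and $\nu$.
- If $\beta\lambda<1$, it holds with $\kappa=1-\beta\lambda$ for every $\nu$.
- If $\nu$ is uniform on $[0,1]$ and $m\lambda<1$, it holds with $\kappa=1-m\lambda$ for every $\beta$. Indeed, the laws of $b_r+U_r$ and $b_{r'}+U_{r'}$ are within $m\lambda/d_i$ in total variation.

### 3.1 Description of the background

We run the dynamics in continuous time, giving each player an independent Poisson clock of rate one. Each ring is an *update*. Given $U$, and given that $[0,T]$ contains $N$ updates, the profile $X_T$ has law $P^N(X_0,\cdot)$.

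Let $\varepsilon=e^{-2\beta}/2$. Payoffs lie in $[0,2]$, so $\sigma(v)(z)\ge2\varepsilon/m$. We can therefore define a distribution $q(v)$ by
$$\sigma(v)=\frac\varepsilon m+(1-\varepsilon)q(v),\qquad\text{and then}\qquad \tfrac12\sigma(v)\le(1-\varepsilon)q(v)\le\sigma(v).\tag{1}$$
Each update is independently *blind* with probability $\varepsilon$, in which case the player adopts a uniformly random *symbol* of $[m]$. Otherwise it is *informed*: the player *reads* her current row $r$ and draws from $q(b_r+U_r)$. The *background* $B$ consists of the update times, their types and the symbols. It is independent of $U$.

Fix profiles $\mathbf x,\mathbf x'$ that differ only at player $j_0$, and suppose that $X_0\in\{\mathbf x,\mathbf x'\}$. Player $j$ is *pinned* at time $t$ if her latest update was blind, or if she has had no update and $j\ne j_0$. Her strategy is then determined by $B$. Players other than $j_0$ are pinned at time $t$ independently, each with probability at least $\varepsilon$.

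A *cube* of player $i$ is a set of her rows obtained by fixing the strategies of some neighbors. It is *thin* if at least $\varepsilon d_i/4$ neighbors are fixed. Let $Q_i(t)$ be the cube given by the neighbors pinned at time $t$. It contains the current row of $i$, whatever the informed updates have done. The cube of an update of $i$ at time $t$ is $Q_i(t)$.

**Lemma 2.** *Fix $w\in(0,1/2)$. Let $d\ge2$, let $T\ge1$, let $k$ be a positive integer, and let $F$ be a union of at most $\ell$ thin cubes. Consider the following conditions on the background in $[0,T]$.*

- **(G1)** *$Q_i(s)\cap Q_i(t)=\emptyset$ for all $i$ whenever $t-s\ge w$.*
- **(G2)** *For all $i$, the neighbors of $i$ have at most $4wd_i$ updates in total in any interval of length $w$.*
- **(G3)** *The cube of every update is thin.*
- **(G4)** *The cube of every update after time $1$ is disjoint from $F$.*
- **(G5)** *No player has more than $k$ updates in an interval of length $w$.*

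*Conditions (G1)–(G4) hold except with probability $O(nT(T+\ell)e^{-cd})$, where $c>0$ and the implied constant depend only on $\varepsilon$ and $w$. Condition (G5) fails with probability at most $nTw^k$.*

*Proof.* For (G1), divide time into cells of length $w/4$. The cells containing $s$ and $t$ are separated by a gap of length at least $w/2$. Call a neighbor $j\ne j_0$ a witness for two such cells if:

- she is pinned at the start of the first cell and has no update in either cell;
- she has an update in the gap, and the last one is blind with a symbol different from her earlier pinned value.

Neighbors are witnesses independently, with probability at least $\varepsilon^2e^{-w/2}(1-e^{-w/2})/2$. One witness makes the cubes disjoint for all times in the two cells. Now take a union bound over players and pairs of cells.

For (G2), every interval of length $w$ lies in some $[lw,(l+2)w]$ with $l$ an integer. The number of updates of $N(i)$ there is Poisson with mean $2wd_i$, so a Chernoff bound applies.

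For (G3) and (G4), note that the clock of $i$ is independent of $Q_i(\cdot)$ and that $nT$ updates are expected. By a Chernoff bound, $Q_i(t)$ fails to be thin with probability at most $e^{-\varepsilon d/16}$. For $t\ge1$, each fixed coordinate of a given thin cube is contradicted by a blind symbol with probability at least $\varepsilon/4$. So $Q_i(t)$ meets that cube with probability at most $e^{-\varepsilon^2d/16}$.

For (G5), an update is followed within time $w$ by $k$ more updates of the same player with probability at most $w^k$. $\square$

We also need a bound on returns to a row. Let $u$ be a stopping time, let the row $(i,a)$ be known at time $u$, and let $v\le1$. For this row to be current at time $u+v$, no neighbor $j$ may have as her last update in $(u,u+v]$ a blind one with symbol other than $a_j$. This has conditional probability at most $e^{-\varepsilon vd_i/4}$. Integrating over $v$,
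$$\mathbf E\big[\#\{\text{updates of }i\text{ in }(u,u+w]\text{ with current row }(i,a)\}\mid\text{past at }u\big]\le\frac4{\varepsilon d_i}.\tag{2}$$

The next observation is immediate from the definitions.

**Observation 3.** *Keep each shock $U_r$ unrevealed until its player is first updated with current row $r$. Conditionally on the past, a player whose current row $r$ is unrevealed updates according to $\bar\sigma_r$. While (G1) and (G2) hold, a player whose current row is revealed was updated in the last $w$ time units. In particular, at most $4wd_i$ neighbors of $i$ have a revealed current row.*

## 4 Randomly perturbed games

**Theorem 4 (Mixing time).** *For all $\beta,\lambda\ge0$, $\kappa\in(0,1]$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $d\ge C\log n$ and that the base game is $(\lambda,\kappa)$-contracting. Then, with probability at least $1-e^{-n}$ over the shocks,*
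$$\operatorname{err}(t)\le2n^{-5}\qquad\text{for all }t\ge n^{1+\delta}.$$
*If $\nu$ is uniform on $[0,1]$, the same holds for all $t\ge Cn\log^3n$.*

Every game has $t_{\rm mix}\ge n/2$, because chains started from profiles that differ everywhere have disjoint supports before that time. The second bound is thus optimal up to logarithmic factors.

*Proof.* We choose $w$ small in terms of $\beta,\lambda,\kappa,\delta$, and then $C$ large. Since $n>d\ge C\log n$, we may assume that $n$ and $d$ are large. Set
$$k=\left\lceil\frac{20\log n}{\log(1/w)}\right\rceil,\qquad\tau=\frac{200\log n}{\kappa},\qquad M=2e^{2\beta},$$
$$K=\begin{cases}4\beta^2k&\text{if }\nu\text{ is uniform},\\ 2kM^{2k}&\text{otherwise},\end{cases}\qquad L=\lceil22(K+1)\log n\rceil,\qquad T=1+L(\tau+1).$$
For small $w$ we have $K\le n^{\delta/2}$. Hence $2nT\le n^{1+\delta}$, and $2nT=O(n\log^3n)$ in the uniform case.

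*Step 1: decay of information.* Fix $\mathbf x,\mathbf x'$ as in Section 3.1. Let $X_0$ be uniform on $\{\mathbf x,\mathbf x'\}$ and let $Y=X_T$. Fix a union $F$ of at most $n^5$ thin cubes and give the shocks in $F$ arbitrary deterministic values. The other shocks remain random.

Call $B$ *good* if it satisfies (G1)–(G5). By Lemma 2 this fails with probability at most $n^{-10}$. Write $I_B$ for mutual information given the realization of $B$, and put
$$f_B(t)=I_B(X_t;Y\mid U),\qquad f(t)=\mathbf E[\mathbf 1_{\rm good}\,f_B(t)].$$
Given $B$ and $U$ the process is Markov, so $f_B$ is nondecreasing. Also $f_B\le n\log m\le n^2$.

Let $s\ge1$ and $t=s+\tau+1\le T$. Let $R_0$ be the union of $F$ and the cubes of all updates up to time $s$. Let $R$ be the union of the cubes of the updates in $(s,s+\tau]$, with $R_0$ removed. Given $B$, the shocks $U_R$ are i.i.d. and independent of $(X_s,U_{R^c})$. By the chain rule,
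$$f_B(s)\le I_B(X_s,U_R;Y\mid U_{R^c})=I_B(X_s;Y\mid U_{R^c})+I_B(U_R;Y\mid X_s,U_{R^c}).$$
Lemmas 5 and 6 below bound the two terms and give
$$f(s)\le n^{-20}+K\big(f(t)-f(s)\big),\qquad\text{that is,}\qquad f(s)\le\frac{K}{K+1}f(t)+\frac{n^{-20}}{K+1}.$$
Applying this to $L$ consecutive intervals,
$$f(0)\le f(1)\le e^{-L/(K+1)}n^2+n^{-20}\le2n^{-20}.$$

Let $\Gamma(B,U)$ be the total variation distance between the laws of $Y$ started from $\mathbf x$ and from $\mathbf x'$, given $B$ and $U$. By (I2), $f_B(0)\ge\frac12\mathbf E[\Gamma^2\mid B]$. Therefore
$$\mathbf E[\mathbf 1_{\rm good}\,\Gamma]\le2n^{-10}.\tag{3}$$

*Step 2: all starting profiles.* Now let all shocks be random. As in [7], we bound a high moment by running several trajectories in one environment.

Call $B$ *admissible* if it satisfies (G1)–(G3) and (G5). Put $\widehat\Gamma=\Gamma$ for admissible $B$, and $\widehat\Gamma=1$ otherwise. An admissible background has at most $n^4$ updates. Their cubes are thin, and $\widehat\Gamma$ depends only on the shocks in those cubes.

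Let $B_1,\dots,B_n$ be independent backgrounds. For a given $l$, let $F$ be the union of the cubes of updates of the admissible backgrounds among $B_1,\dots,B_{l-1}$. Condition on $B_1,\dots,B_{l-1}$ and $U_F$. This determines $\widehat\Gamma(B_j,U)$ for $j<l$. By (3) and Lemma 2, the conditional mean of $\widehat\Gamma(B_l,U)$ is at most $3n^{-10}$. Hence
$$\mathbf E_U\big[(\mathbf E_B\widehat\Gamma)^n\big]=\mathbf E\prod_{l=1}^n\widehat\Gamma(B_l,U)\le(3n^{-10})^n .$$
So $\mathbf E_B\Gamma>n^{-6}$ has probability at most $(3n^{-4})^n$. There are at most $n^{n+2}$ pairs of profiles that differ at one player. With probability at least $1-e^{-n}$, all of them satisfy $\mathbf E_B\Gamma\le n^{-6}$.

Fix such a table $U$ and let $N$ be the number of updates in $[0,T]$. By convexity,
$$\mathbf E_N\|P^N(\mathbf x,\cdot)-P^N(\mathbf x',\cdot)\|_{\rm TV}\le n^{-6}.$$
Since $N\le2nT$ with probability at least $1/2$, the distance after $2nT$ or more steps is at most $2n^{-6}$. Any two profiles are joined by at most $n$ single-player changes, and the theorem follows. $\square$

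### 4.1 Technical lemmas

We keep the notation of Step 1. The first lemma says that $X_s$ is forgotten once we average over the shocks in $R$.

**Lemma 5.** $\mathbf E[\mathbf 1_{\rm good}\,I_B(X_s;Y\mid U_{R^c})]\le n^{-20}$.

*Proof.* *The coupling.* At time $s$ start a second copy $X'$, in which pinned players have their pinned strategies and all others play $1$. The copies share the background and the shocks in $R_0$. In particular, the cubes $Q_i(\cdot)$ contain the current rows of both.

During $(s,s+\tau]$, each copy draws its own shock for a row outside $R_0$ when it first reads that row. Consider an informed update of $i$ at which the copies read $r$ and $r'$. Let $h_i$ be the number of neighbors of $i$ on which they disagree. There are three cases.

1. The update is *new* if neither copy has a shock yet for the row it reads. Let $(V,Z)$ and $(V',Z')$ be the shocks and strategies drawn. Couple these pairs optimally, and couple their residual laws so that $Z=Z'$ as often as possible. This is optimal both for the pairs and for the strategies alone. Informed updates have rate $1-\varepsilon$. So, by (1) and Definition 1, new updates with $Z\ne Z'$ have rate at most $(1-\kappa)h_i/d_i$. Those with $V\ne V'$ have rate at most $\beta\lambda h_i/d_i$.
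2. The update is *repeated* if both shocks were drawn earlier in $(s,s+\tau]$ and are equal. Couple the strategies optimally. Repeated updates with different outcomes have rate at most $\beta\lambda h_i/d_i$.
3. Otherwise the update is *irregular*, and the copies act independently.

Call an informed update *split* if the copies use different shocks. Call any update of $j$ an *alarm* if the copies disagree on $j$ just before it or just after it.

*Counting disagreements.* Let $\theta$ be the first time at which (G1), (G2) or (G4) fails. We count only what happens in $J=\{u\in(s,s+\tau]:u<\theta\}$. Give an update of $i$ at time $u$ the weight $d_ie^{\kappa(u-s)/4}$. Let $N_{\rm dis}$, $N_{\rm split}$ and $N_{\rm irr}$ be the expected total weights of updates with different outcomes, of split updates and of irregular updates. Let
$$A=\mathbf E\int_Je^{\kappa(u-s)/4}\sum_{j:\,X_u(j)\ne X'_u(j)}d_j\,du .$$
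All four quantities are finite. The alarms have expected total weight at most $A+N_{\rm dis}$.

A disagreement present at time $s$, or produced by an update, lasts until that player's next update. Hence
$$(1-\kappa/4)A\le n^2+N_{\rm dis}.\tag{4}$$

The sum $\sum_ih_i$ equals the total degree of the disagreeing players. By (G1), a repeated update of $i$ requires another update of $i$ in the preceding $w$ time units. By (G2), at most $4wd_j$ neighbors of any $j$ have had one. Thus
$$N_{\rm dis}\le(1-\kappa+4w\beta\lambda)A+N_{\rm irr},\qquad N_{\rm split}\le\beta\lambda A+N_{\rm irr}.\tag{5}$$

It remains to bound $N_{\rm irr}$. Updates in $(s,s+w]$ have expected total weight at most $n^2$. Let $g$ be a later irregular update of $i$ in $J$. By (G1) and (G4), neither copy reads a row of $R_0$ at $g$. Since $g$ is not new, one copy reads a row that it read at an earlier update $g'$ of $i$. By (G1), $g'$ precedes $g$ by less than $w$.

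Suppose that no neighbor of $i$ has an alarm between $g'$ and $g$. Then each neighbor either is not updated in between or agrees in the two copies at both times. So the other copy also reads the same row at $g'$ and $g$. Since $g$ is not repeated, $g'$ must be split. We can therefore charge $g$ to an alarm or to a split update.

- An alarm of $j$ at time $u$ leaves at most $4wd_j$ choices of $g'$, by (G2). For each choice, apply (2) to both copies. As $e^{\kappa w/4}\le2$, the updates $g$ so charged have expected weight at most $16e^{\kappa(u-s)/4}/\varepsilon$. The total is at most $64w/\varepsilon$ times the weight of the alarm.
- In the same way, a split update of $i$ is charged in expectation at most $16/(\varepsilon d_i)\le64w/\varepsilon$ times its own weight.

Consequently
$$N_{\rm irr}\le n^2+\frac{64w}{\varepsilon}\,(A+N_{\rm dis}+N_{\rm split}).\tag{6}$$
For small $w$, (5) and (6) give $N_{\rm irr}\le2n^2+\kappa A/4$ and $N_{\rm dis}\le2n^2+(1-\kappa/2)A$. Then (4) gives $A\le12n^2/\kappa$. So all four quantities are $O(n^2)$.

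*Coalescence.* Say that the coupling *succeeds* if the copies agree throughout $[s+\tau-w,s+\tau]$ and no update in this interval is split. If it fails, then one of two things happens:

- $[s+\tau-1,s+\tau]$ contains a split update or an update with different outcomes;
- some player disagrees throughout $[s+\tau-1,s+\tau-w]$.

By Markov's inequality, the probability that $B$ is good and the coupling fails is $O(n^2e^{-\kappa\tau/4})\le n^{-46}$.

At time $s+\tau$, fill the undrawn shocks of both copies from one independent table with i.i.d. entries. The resulting tables $U,U'$ agree on $R^c$, and $(B,U,X)$ has the law of the original process.

Suppose that $B$ is good and the coupling succeeds. Take a row in the cube of an update after $s+\tau$. If either copy read it in $(s,s+\tau]$, then by (G1) it did so in the last $w$ time units. In that case both copies read it, with the same shock. Thus $U$ and $U'$ agree on every row that can still be read. Continuing with common randomness gives $Y=Y'$, where $Y'=X'_T$.

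Every draw of the second copy has a conditional law that depends only on $B$, on the shared shocks and on its own past. Hence $Y'$ is independent of $X_s$ given $B$ and $U_{R^c}$. By (I3),
$$I_B(X_s;Y\mid U_{R^c})\le I_B(X_s;Y\mid Y',U_{R^c})\le3n^2\sqrt{\mathbf P(Y\ne Y'\mid B)}.$$
Averaging over good $B$ gives at most $3n^2\cdot n^{-23}\le n^{-20}$. $\square$

The second lemma compares the information carried by the shocks with the information carried by the players' choices. Bounding mutual information by Fisher information through (I4) is a known device; see [2].

**Lemma 6.** *If $B$ is good, then $I_B(U_R;Y\mid X_s,U_{R^c})\le K\big(f_B(t)-f_B(s)\big)$.*

*Proof.* Fix $B$. By (G1) and (G5), each row of $R$ lies in the cubes of at most $k$ updates. All of them occur in $(s,t]$.

For an informed update $g$ in $(s,t]$, let $\mathcal X_g$ be the trajectory from time $s$ until just before $g$. Let $r_g$ be the row read and $Z_g$ the strategy drawn. Write $q_r=q(b_r+U_r)$. Let $\Delta_g$ be the $\ell_1$ distance between $q_{r_g}$ and the law of $Z_g$ given $(\mathcal X_g,U,Y)$. By (I2), the chain rule and the Markov property,
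$$\sum_g\mathbf E\Delta_g^2\le2\sum_gI_B(Z_g;Y\mid\mathcal X_g,U)=2\big(f_B(t)-f_B(s)\big).\tag{7}$$

Now condition also on $X_s$ and $U_{R^c}$; we average over them at the end. Write $\mathbf E_u$ for expectation given $U_R=u$, and $p_u$ for the corresponding law of $Y$.

Fix $r\in R$. Let $\phi_g$ be maps from $[m]$ to a Euclidean space, determined by $\mathcal X_g$, with $\|\phi_g\|\le\Lambda$ and $\sum_zq_r(z)\phi_g(z)=0$. We claim that
$$\mathbf E_u\Big\|\mathbf E_u\Big[\sum_g\mathbf 1_{\{r_g=r\}}\phi_g(Z_g)\,\Big|\,Y\Big]\Big\|^2\le k\Lambda^2\sum_g\mathbf E_u\big[\mathbf 1_{\{r_g=r\}}\Delta_g^2\big].\tag{8}$$
Indeed, only the at most $k$ updates whose cubes contain $r$ contribute. Given $(\mathcal X_g,Y)$, the mean of the term indexed by $g$ has norm at most $\mathbf 1_{\{r_g=r\}}\Lambda\Delta_g$. The Cauchy–Schwarz and Jensen inequalities now give (8).

*Uniform shocks.* Apply (I4) to $u\mapsto p_u(y)$ and sum over the support of $Y$, which does not depend on $u$. This gives
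$$I(U_R;Y)\le\frac14\sum_{r\in R}\mathbf E\|\nabla_{u_r}\log p_u(Y)\|^2 .$$
Differentiating the probability of each trajectory shows that
$$\nabla_{u_r}\log p_u(Y)=\mathbf E_u\Big[\sum_g\mathbf 1_{\{r_g=r\}}\nabla_{u_r}\log q_r(Z_g)\,\Big|\,Y\Big].$$
With $\sigma=\sigma(b_r+u_r)$ and $e_z$ the $z$-th unit vector,
$$\nabla_{u_r}\log q_r(z)=\beta(e_z-\sigma)\frac{\sigma(z)}{\sigma(z)-\varepsilon/m}.$$
This vector has mean zero under $q_r$, and its squared norm is at most $8\beta^2$ by (1). Summing (8) over $r$ and using (7) proves the lemma with $K=4\beta^2k$.

*Arbitrary shocks.* Let $u^r$ be $u$ with the shock of row $r$ resampled. By the chain rule, (I1), convexity of KL and (I2),
$$I(U_R;Y)\le\sum_{r\in R}I(U_r;Y\mid U_{R\setminus\{r\}})\le\sum_{r\in R}\mathbf E\,\chi^2(p_{u^r}\|p_u).$$
Let $q'_r$ be the value of $q_r$ under $u^r$. By (1), $q'_r/q_r\le M$. The likelihood ratio of the trajectory is
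$$\mathcal L=\prod_{g:\,r_g=r}\frac{q'_r(Z_g)}{q_r(Z_g)},\qquad\text{and}\qquad\chi^2(p_{u^r}\|p_u)=\mathbf E_u\big(\mathbf E_u[\mathcal L-1\mid Y]\big)^2 .$$
Let $\mathcal L_g$ be the product of the factors preceding $g$, and put $\phi_g(z)=\mathcal L_g\,(q'_r(z)/q_r(z)-1)$. Telescoping gives $\mathcal L-1=\sum_g\mathbf 1_{\{r_g=r\}}\phi_g(Z_g)$. So (8) applies with $\Lambda=M^k$, and (7) proves the lemma with $K=2kM^{2k}$. $\square$

## 5 Random games

In this section $b=0$, so all payoffs are i.i.d. This is the model of [10], with $m$ strategies. On the complete graph it is the usual random normal-form game.

**Mixing time.** The zero base game is $(0,1)$-contracting, so Theorem 4 gives the following.

**Corollary 7 (Mixing time).** *For every $\beta\ge0$ there is a constant $C$ such that, on every graph with $d\ge C\log n$, all but an $e^{-n}$ fraction, by volume, of the games with payoffs in $[0,1]$ have $t_{\rm mix}\le Cn\log^3n$.*

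**Stationary expected social welfare.** Let $\mu$ be the mean of $\nu$. For a vector $V$ of $m$ independent entries with law $\nu$, put
$$\gamma=\mathbf E\sum_z\sigma(V)(z)V(z)-\mu .$$
If $\beta>0$ and $\nu$ is not a point mass, then $\gamma>0$.

**Theorem 8 (Expected social welfare).** *Let $b=0$. For all $\beta\ge0$ and $\eta>0$ there is a constant $C$ such that, if $d\ge C\log n$, then with probability $1-O(1/n)$*
$$\Big|\mathbf E_\pi[W]-n\mu-\frac{m\gamma}{m-1}\sum_i\frac1{d_i}\Big|\le\eta\sum_i\frac1{d_i}.$$

*Proof.* Choose $w$ small in terms of $\eta$, and then $C$ large. Put $\rho=1-1/m\ge1/2$. Run the dynamics from a fixed profile and record $W_l=W(X_{t_l})$ at the times $t_l=l\cdot n$, for $l=1,\dots,n^4$.

In any filtration to which the $W_l$ are adapted, their average is within $n^{-1/2}$ of the average of their successive conditional means, with probability at least $1-1/n$. This is Chebyshev's inequality for martingale differences bounded by $n$. We use it in two filtrations.

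In the first, $U$ is known from the start. An interval of length $n$ contains at least $n^{3/2}$ updates, except with probability $e^{-\Omega(n^2)}$. So, on the event of Theorem 4 with $\delta=1/2$, every conditional mean is $\mathbf E_\pi[W]+o(1)$.

In the second filtration $(\mathcal F_t)$, shocks are revealed as in Observation 3. In addition, all current rows are revealed at each $t_l$. Since $\sum_i1/d_i\ge1$, it suffices to show that, with probability $1-O(1/n)$, for all $i$ and all $t=t_l$,
$$\mathbf E[u_i(X_t)-\mu\mid\mathcal F_{t-n}]=\frac{\gamma/\rho+O(w)}{d_i},\tag{9}$$
with an absolute implied constant.

By Lemma 2, (G1) or (G2) fails in $[0,n^5]$ with probability at most $n^{-20}$. By Markov's inequality, with probability at least $1-1/n$, the conditional probability of this failure is at most $n^{-10}$ at every $t_l$. The failure then contributes $O(n^{-10})$ to the estimates below, and we omit it. Observation 3 is valid in $(t-w,t)$, because the previous additional revelation was at time $t-n$.

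If the row of $i$ at time $t$ was not revealed earlier, her utility has conditional mean $\mu$. Otherwise, by (G1), the row was first revealed at a unique update $g$ of $i$, at a time $t-v$ with $v<w$. For an update $g$ that reveals a row, denote the row, its shock and the strategy drawn by $r_g,V_g,Z_g$. The left side of (9) is the conditional mean of
$$\sum_g\mathbf 1\{r_g\text{ is current at time }t\}\,\big(V_g(X_t(i))-\mu\big),$$
where the sum is over the revealing updates of $i$ in $(t-w,t)$.

Let $E_g$ be the event that, in $(t-v,t]$, player $i$ is not updated and no neighbor changes strategy. Suppose that $r_g$ is current at time $t$ but $E_g$ fails. Then $i$ was updated, or some neighbor was updated twice. Also, no other neighbor ended with a blind symbol that contradicts $r_g$. As in (2), the conditional probability of this is at most $(v+d_iv^2)e^{-\varepsilon v(d_i-1)/4}$. Its integral over $v$ is $O(\varepsilon^{-3}d_i^{-2})\le w/d_i$.

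On $E_g$ the summand equals $V_g(Z_g)-\mu$. By symmetry $\bar\sigma_r$ is uniform, so a neighbor with an unrevealed current row changes strategy at rate exactly $\rho$. By Observation 3, the total rate of events that destroy $E_g$ lies between $(\rho-5w)d_i$ and $(\rho+5w)d_i$. Hence
$$e^{-(\rho+5w)d_iv}\le\mathbf P(E_g\mid\mathcal F_{t-v})\le e^{-(\rho-5w)d_iv}.$$
Replacing this probability by $e^{-\rho d_iv}$ changes the integral over $v$ by $O(w/d_i)$.

At a revealing update, $V_g(Z_g)-\mu$ has conditional mean $\gamma$. The current row of $i$ just before time $t-v$ is unrevealed with probability at least $1-w$, again by Observation 3. The left side of (9) is therefore
$$\gamma(1-O(w))\int_0^we^{-\rho d_iv}\,dv+O(w/d_i)=\frac{\gamma/\rho+O(w)}{d_i}.\qquad\square$$

We note two consequences for uniform payoffs and fixed $\beta>0$, under the hypotheses of the theorem.

First, the stationary distribution is much worse than any pure Nash equilibrium. A given profile is an equilibrium with probability $m^{-n}$. Conditionally on this, the utilities are independent with mean $m/(m+1)$. By Hoeffding's inequality and a union bound, with high probability every pure equilibrium has welfare at least $2n/3-\sqrt{n\log n}$. Theorem 8 gives $\mathbf E_\pi[W]=n/2+o(n)$. This reverses the comparison found in [3] for the CK and OR games.

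Second, $\pi$ can nevertheless be far from uniform. The average of $e^{s(W-n\mu)}$ over all profiles has expectation at most $e^{s^2n/8}$. So, for any given $s>0$, the variational formula for relative entropy gives, with probability at least $1-1/n$,
$${\rm KL}(\pi\|{\rm uniform})\ge s(\mathbf E_\pi[W]-n\mu)-s^2n/8-\log n .$$
On a regular graph with $d=\Theta(\log n)$, the choice $s=\gamma/d$ makes this $\Omega(n/\log^2n)$.

## 6 Coordination games

Let $m=2$ and $\lambda\in[0,1]$. Let the base payoff of a strategy be $\lambda$ times the fraction of neighbors who play it. Let $\xi$ be the difference of two independent samples from $\nu$. If a fraction $p$ of the neighbors play $1$, the averaged response chooses $1$ with probability
$$\varphi(p)=\mathbf E\,\frac1{1+e^{-\beta(\lambda(2p-1)+\xi)}}.$$
Put
$$\alpha=\varphi'(1/2)=\frac{\beta\lambda}2\,\mathbf E\cosh^{-2}(\beta\xi/2).$$

**Theorem 9 (Mixing time).** *Fix $\beta$, $\lambda$ and $\nu$.*

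1. *If $\alpha<1$, the base game is $(\lambda,1-\alpha)$-contracting, so Theorem 4 applies.*
2. *If $\alpha>1$, there are $c,C>0$ such that, on every graph with $d\ge C\log n$, we have $t_{\rm mix}\ge e^{cd}$ with probability at least $1-e^{-cd}$.*

*Proof.* Both $\cosh^{-2}$ and the law of $\xi$ have nonnegative Fourier transforms. Hence $y\mapsto\mathbf E\cosh^{-2}(\beta(y+\xi)/2)$ is largest at $y=0$. So $0\le\varphi'\le\alpha$, which proves the first part.

Suppose that $\alpha>1$. Since $\varphi(1/2)=1/2$, there are $p>1/2$ and $\eta>0$ with $\varphi(p)\ge p+4\eta$. Take $w=\eta/4$. Start with everyone playing $1$, and reveal shocks as in Observation 3. Let $S_i$ count the neighbors of $i$ who play $1$. Stop when (G1) or (G2) fails, or when some $S_i$ falls below $pd_i$.

Before stopping, all but $\eta d_i$ neighbors of $i$ would choose $1$ with probability at least $p+4\eta$ if updated. So $S_i$ has drift at least $2\eta d_i$ whenever $S_i\le(p+\eta)d_i$. Its jumps are $\pm1$, at total rate at most $d_i$. Let
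$$\Psi_i=\exp\big(-\eta(S_i-(p+\eta)d_i)\big).$$
When $\Psi_i\ge1$, its drift is at most $\Psi_i(-2\eta^2d_i+\eta^2d_i)\le0$. When $\Psi_i<1$, its drift is at most $d_i$. The stopped process thus has mean at most $1+nT$ at time $T$. If $S_i<pd_i$, then $\Psi_i\ge e^{\eta^2d}$.

Take $T=e^{cd}$, with $c$ small and $C$ large. By Lemma 2 and Markov's inequality, the following holds except with probability $e^{-2cd}$: the process does not stop by time $T$, and $[0,T]$ contains at least $T$ updates.

Apply Markov's inequality over $U$. Outside a set of tables of probability $10e^{-2cd}$, the chain after $\lfloor T\rfloor$ steps has a strict majority for $1$ in every neighborhood with probability at least $0.9$. The symmetric statement holds when everyone starts at $2$. When both hold, the two laws are at distance at least $0.8$, so $\operatorname{err}(\lfloor T\rfloor)\ge0.4$. $\square$

Without shocks, $\alpha=\beta\lambda/2$. With uniform shocks the density of $\xi$ is at most $1$, so $\alpha\le2\lambda$ for every $\beta$. Thus, for fixed $0<\lambda<1/2$ and $\beta>2/\lambda$, on graphs with $d\ge C\log n$, one random perturbation of the payoffs lowers the mixing time from at least $e^{cd}$ to $O(n\log^3n)$ with high probability.

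## 7 Conclusions and open problems

At every fixed noise level, on graphs of sufficiently large logarithmic minimum degree, the stationary distribution of the logit dynamics meets all three requirements of [3] in almost every game. In those games its welfare per player is only slightly above that of random play.

Our results do not cover bounded degree, polymatrix games with independent random pairwise payoffs, or growing $\beta$. Some restriction on $\beta$ is necessary. In a game with two strict pure equilibria the mixing time diverges as $\beta\to\infty$, and uniformly random two-strategy games on the complete graph have two such equilibria with probability bounded away from zero [10]. It would be interesting to find how fast $\beta$ may grow, and whether $O(n\log^3n)$ can be improved to $O(n\log n)$.
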